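\documentclass[12pt,a4paper]{amsproc}

\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\HH{\mathbb{H}}
\def\KK{\mathbb{K}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\1{\mathbf{1}}
\def\ve{\varepsilon}
\def\gr{\operatorname{gr}}

\numberwithin{equation}{section}

\begin{document}

\title[Latent classes and short follow-up]
{The nonparametric location--scale cure model with latent classes and short follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a mixture cure model in which the uncured population consists of an unknown number of latent classes. Each class has its own proportion, location function, scale function and continuous error distribution, all unspecified, and follow-up may end long before the survival curve levels off. Suppose that the relative location and scale of any two classes has an atomless law as the covariate varies. Suppose also that no error distribution function is, throughout the observed range, locally a finite sum of exponential polynomials and truncated power--logarithms. We prove that the data then determine the smallest number of classes and, up to piecewise constant labels and normalizing constants, their locations, scales and proportions. No smoothness is needed, and error distributions of the excluded form give counterexamples. If long-term survivors are mortal, so that they form one of the classes, and the proportions are linearly independent on every set of positive probability, then the proportions themselves are identified. For real-analytic error distributions this holds however short the follow-up. Under further regularity and non-degeneracy conditions we find the exact identified set of the cure rate and, in the mortal case, estimate the proportions at the rate available for the conditional survival function within the follow-up period. The proofs rest on a classification of the functions that can occur in an uncountable family of linear relations between translates and dilates.
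\end{abstract}

\maketitle

\section{Introduction}

Patients with the same diagnosis often follow different courses of disease. Some relapse early, some relapse late, and some do not relapse at all. The course that a patient follows is not recorded, and a study usually ends while relapses are still occurring. The mixture cure model, which goes back to Boag (1949), simplifies this picture in two ways. It puts all uncured subjects into one class, and its nonparametric versions assume that follow-up outlasts that class. Yakovlev objected to the first simplification, on the grounds that several risks usually operate in a population (Yakovlev et al., 1994). In this article we ask what can be learned when both are dropped.

Let $Y\in(-\infty,\infty]$ be a possibly transformed event time, and let $C$ be a censoring time that is conditionally independent of $Y$ given a covariate $X$. We observe $X$, $Z=Y\wedge C$ and $\delta=\1[Y\le C]$. Given $X$, a subject belongs to the unobserved class $j\in\{1,\dots,K\}$ with probability $p_j(X)>0$, and then
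\begin{equation}\label{model}
Y=m_j(X)+s_j(X)\ve_j .
\end{equation}
Here $s_j>0$, and $\ve_j$ is independent of $X$ with continuous distribution function $F_j$. With the remaining probability $\pi(X)=1-\sum_jp_j(X)\ge0$ the subject is cured and $Y=\infty$. The number $K$, the measurable functions $p_j,m_j,s_j$ and the distributions $F_j$ are all unknown.

For $K=1$ this is the model of Chown, Heuchenne and Van Keilegom (2018), who estimate the error distribution at the root-$n$ rate. Like Xu and Peng (2014) and L\'opez-Cheda et al.\ (2017), they require sufficient follow-up at every covariate value. Escobar-Bach and Van Keilegom (2019) and Beirlant et al.\ (2025) replace sufficient follow-up by extreme value extrapolation. Van Keilegom and Akritas (1999) showed that a location--scale structure transfers tail information between covariate values, and Parsa and Van Keilegom (2023) exploit this in the accelerated failure time cure model. These works have one uncured class. Kim et al.\ (2009) allow latent risk groups, with a parametric model for group membership.

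Without censoring or cure, \eqref{model} is a finite mixture of regressions. Huang et al.\ (2013) prove identifiability when the errors are normal. Hunter and Young (2012) and Ma et al.\ (2018) allow unspecified errors when the locations are linear and the scales constant. Aragam and Yang (2023) treat nonparametric locations that are well separated at some covariate value. The work closest to ours is that of Kitamura and Laage (2018), from whom we take the idea that non-parallel regression functions separate the classes. They allow nonparametric locations and errors, and also covariate-dependent proportions, but the classes have constant scale. Their arguments use the Laplace or Fourier transform of the whole conditional distribution. These transforms are not observable under limited follow-up.

Our goal is an identification theory for \eqref{model} that uses only the follow-up period. As in Yakowitz and Spragins (1968), the question is one of linear dependence, but here the functions involved are unknown and the dependence holds only on an interval. Theorem \ref{thmRel} shows that every term of such a relation belongs to an explicit small class of functions. When the error distributions lie outside this class and no two classes are parallel, Theorem \ref{thmId} recovers the latent structure up to constants. Proposition \ref{propSharp} shows that the exceptional class cannot be reduced. One consequence is that, under these conditions, a covariate-dependent proportion of long-term survivors can be identified without any plateau in the survival curve, provided that these subjects also run some risk during the study.

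Section \ref{secId} contains the identification results. In Section \ref{secApp} we apply them to the cure rate and to estimation. All proofs are in Section \ref{secProofs}.

\section{Identification of the model parameters}\label{secId}

Write $G$ for the group of maps $u\mapsto m+su$ with $s>0$, and put $\gamma\cdot h=h\circ\gamma^{-1}$ for $\gamma\in G$ and a function $h$. Let $\gamma_j(x)\in G$ be the map $u\mapsto m_j(x)+s_j(x)u$. The conditional distribution function of $Y$ is
\[
Q(t\,|\,x)=\sum_{j=1}^Kq_j(t\,|\,x),\qquad q_j(\cdot\,|\,x)=p_j(x)\,\gamma_j(x)\cdot F_j ,
\]
where $q_j$ is the cumulative incidence function of class $j$. For $i\neq j$ we call $x\mapsto\gamma_i(x)^{-1}\gamma_j(x)$ a {\em ratio}. It records the relative location $(m_j-m_i)/s_i$ and the relative scale $s_j/s_i$. Two classes are {\em parallel} on a set if their ratio is constant there. Replacing $(\gamma_j,F_j)$ by $(\gamma_jg,F_j\circ g)$, for a fixed $g\in G$, leaves $q_j$ unchanged. We call this a {\em renormalization}.

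Let $\tau(x)\le\infty$ be the right end point of the law of $C$ given $X=x$. The law of $(X,Z,\delta)$ determines $Q(t\,|\,x)$ for $t<\tau(x)$ and does not depend on the rest of $Q$. A second model of the form \eqref{model}, marked by tildes, is therefore called {\em equivalent} to the first if $\tilde Q(t\,|\,x)=Q(t\,|\,x)$ for almost every $x$ and all $t<\tau(x)$. The end of follow-up on the error scale of class $j$ is $e_j(x)=\gamma_j(x)^{-1}\tau(x)$.

We now define the exceptional functions. An {\em exponential polynomial} is a finite linear combination of functions $t^ke^{\lambda t}$. A {\em power--log with knot} $a\in\R$ is a finite linear combination of functions
\[
\1[t>a]\,|t-a|^\alpha\log^k|t-a|\qquad\text{and}\qquad \1[t<a]\,|t-a|^\alpha\log^k|t-a| .
\]
In both cases $k\ge0$ is an integer, and $\lambda$, $\alpha$ and the coefficients are complex. A function is {\em elementary} on an open interval if it agrees almost everywhere on that interval with the sum of an exponential polynomial and finitely many power--logs. For example, piecewise polynomials with finitely many pieces are elementary.

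For open intervals we write $J\Subset J'$ if the closure of $J$ in $\R$ lies in $J'$. Unbounded intervals are allowed, so $\R\Subset\R$. Class $j$ is {\em visible at} $x$ if there is an interval $J\Subset(-\infty,e_j(x))$ on which $F_j$ is not elementary.

\begin{proposition}\label{propVis}
Let $F$ be a continuous distribution function. If $F$ is real-analytic on $\R$, it is not elementary on any interval. If $F(a)=0$ and $F$ is real-analytic on $(a,\infty)$, it is not elementary on any open interval containing $a$.
\end{proposition}

Thus a class with normal, logistic, extreme value or Student errors is visible under any follow-up. A class with exponential, gamma, Weibull or log-normal errors is visible as soon as it can produce an event before follow-up ends.

\subsection{Results on the latent classes}

Our first theorem is purely analytic. In it the index set has no structure, and nothing is assumed about continuity or measurability in $x$.

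\begin{theorem}[{\sc linear relations between translates and dilates}]\label{thmRel}
For $j=1,\dots,K$, let $V_j$ be a finite-dimensional space of locally integrable functions on an open interval $I_j$. For each $x$ in a set $A$, let $\gamma_j(x)\in G$ and $u_j(x)\in V_j$ satisfy
\begin{equation}\label{rel}
\sum_{j=1}^K\gamma_j(x)\cdot u_j(x)=0
\end{equation}
almost everywhere on an open interval $J(x)\subset\bigcap_j\gamma_j(x)I_j$. Suppose that every ratio is injective on $A$. Then, for all but countably many $x\in A$, each term of \eqref{rel} is elementary on every interval $J\Subset J(x)$.
\end{theorem}

For the statistical model we use the following assumptions. They are imposed on the true model only, not on the models it is compared with.

\begin{enumerate}[label=\textnormal{(A\arabic*)}]
\item\label{A1} For $i\ne j$, the law of $\gamma_i(X)^{-1}\gamma_j(X)$ has no atoms.
\item\label{A2} Every class is visible at almost every $x$.
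\item\label{A3} For $i\ne j$ and all $a,b\in\R$, we have $P\{\gamma_i(X)a=\gamma_j(X)b\}=0$.
\item\label{A4} At least one of the following holds.
\begin{itemize}
\item[(i)] For all non-zero $\lambda_1,\dots,\lambda_K\in\C$ and every set $A$ with $P(X\in A)>0$, the $K$ functions $p_j(x)\exp\{\lambda_j\gamma_j(x)^{-1}t\}$ are linearly independent on $A\times\R$.
\item[(ii)] $F_j(u)=O(e^{cu})$ as $u\to-\infty$, for all $j$ and all $c>0$.
\item[(iii)] $\tau(X)=\infty$ almost surely.
\end{itemize}
\end{enumerate}

Assumption \ref{A1} says that no two classes are parallel on a set of positive probability. One continuous covariate can provide this. Assumption \ref{A3} strengthens \ref{A1} by excluding a common curve $m_i+as_i=m_j+bs_j$, and in particular a common quantile curve. Assumption \ref{A4}(i) holds whenever the scale ratios $s_i(X)/s_j(X)$ have no atoms. If all scales equal one, it asks for linear independence of the functions $p_je^{-\lambda m_j}$ on every such $A$, for each $\lambda\neq0$.

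\begin{theorem}[{\sc identification of the latent classes}]\label{thmId}
Let \ref{A1} and \ref{A2} hold, and consider an equivalent model with $\tilde K$ classes. Up to a null set, the covariate space splits into countably many measurable cells on each of which the $K$ true classes are parallel to $K$ distinct classes of the second model. In particular $\tilde K\ge K$. If $\tilde K=K$, the following hold on each cell after relabelling and renormalization.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\tilde m_j=m_j$, $\tilde s_j=s_j$ and $\tilde p_j=c_jp_j$ for constants $c_j>0$.
\item If $\sum_jp_j=\sum_j\tilde p_j=1$, and $p_1,\dots,p_K$ are linearly independent on every set of positive probability, then $\tilde p_j=p_j$ for all $j$.
\item If \ref{A3} and \ref{A4} hold, then $\tilde q_j(t\,|\,x)=q_j(t\,|\,x)$ for all $j$ and all $t<\tau(x)$.
\end{enumerate}
\end{theorem}

A class can always be split into parallel subclasses, so $K$ can only be identified as the smallest number of classes. The cells appear because labels can be switched on a measurable set; Theorem \ref{thmCure} removes them for continuous models. Part (c) recovers the incidence curves that one would observe if the class of every uncensored subject were recorded.

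The next result shows that the exceptional class is exact. Its simplest instance is the familiar splitting of a uniform distribution into two uniform pieces.

\begin{proposition}\label{propSharp}
Let $F$ be a continuous distribution function that is elementary and not identically zero on $(-\infty,e)$, where $e\le\infty$. Then there are two equivalent models with the following properties. The covariate is uniform on an interval, all error distributions equal $F$, both models satisfy \ref{A1}, and $Q(\cdot\,|\,x)$ is not identically zero on $(-\infty,\tau(x))$. Yet no class of one model is parallel to a class of the other on a set of positive probability. If $e=\infty$, one can take $\tau\equiv\infty$.
\end{proposition}

\begin{remark}[{\sc the remaining assumptions}]
None of \ref{A1}, \ref{A3} and \ref{A4} can simply be omitted. If $\gamma_1=\gamma_2$, part of class 1 can be merged into class 2, as in Henry et al.\ (2014).

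For \ref{A3}, take three normal classes such that $\gamma_1(x)[0,1]$ and $\gamma_2(x)[0,1]$ are adjacent intervals with union $\gamma_3(x)[0,1]$, and such that $p_j/s_j$ does not depend on $j$. Let $U$ be the uniform distribution function on $[0,1]$ and $(\epsilon_1,\epsilon_2,\epsilon_3)=(\epsilon,\epsilon,-\epsilon)$, with $\epsilon$ small. Replacing $p_jF_j$ by $p_j(F_j+\epsilon_jU)$ changes each $q_j$ but not $Q$.

For \ref{A4}, take two classes with logistic errors, unit scales, bounded $m_1,m_2,\tau$ and $p_1/p_2=e^{m_1-m_2}$. On the observed range, $F_1$ and $F_2$ can be replaced by $F_1+\epsilon e^u$ and $F_2-\epsilon e^u$.
\end{remark}

\begin{remark}[{\sc non-mixture models}]
Apart from part (b), the proof of Theorem \ref{thmId} uses nothing about $\sum_jp_j$. It therefore also applies to $-\log(1-Q)=\sum_jp_j\,\gamma_j\cdot F_j$ with arbitrary positive $p_j$. This is the promotion time model of Yakovlev and Tsodikov (1996) with several independent risks whose identity is never observed.
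\end{remark}

\section{Applications of the previous results}\label{secApp}

\subsection{The cure rate}

Let the support $\mathcal X$ of $X$ be a connected subset of a Euclidean space, and let $\tau$ be lower semicontinuous. Call a model {\em continuous} if all $p_j,m_j,s_j$ are continuous on $\mathcal X$. Put $e_j^*=\sup_xe_j(x)$.

\begin{theorem}[{\sc the identified set}]\label{thmCure}
Let a continuous model satisfy \ref{A3} and \ref{A4}. Suppose that at every $x\in\mathcal X$ all classes are visible and no two of the functions $q_j(\cdot\,|\,x)$ coincide on $(-\infty,\tau(x))$. Then, up to one relabelling and renormalization, the equivalent continuous models with $K$ classes are exactly those with
\[
\tilde m_j=m_j,\qquad\tilde s_j=s_j,\qquad\tilde p_j=c_jp_j,\qquad\tilde F_j=F_j/c_j\ \text{ on }(-\infty,e_j^*).
\]
The constants that occur are those for which $c_j\ge F_j(e_j^*)$, with $c_j=1$ if $e_j^*=\infty$, and $\sum_jc_jp_j\le1$ on $\mathcal X$. The identified set of the cure rate consists of the corresponding functions $1-\sum_jc_jp_j$.
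\end{theorem}

So insufficient follow-up leaves only $K$ numbers undetermined in the cure rate. Each of the following restrictions, imposed on both models, forces $c_j=1$ for all $j$.

The first is that $F_j(e_j^*)=1$ for every $j$. This holds if each class is followed to its end at some covariate value, which may differ between classes. The cure rate is then identified on all of $\mathcal X$, even if there is no $x$ at which follow-up is sufficient for the whole uncured population.

The second is that $\sum_jp_j=1$, when $p_1,\dots,p_K$ are linearly independent on $\mathcal X$. Long-term survivors then have finite lifetimes and form one of the classes. For $K=2$, linear independence just means that their proportion is not constant in $x$. No class has to be followed to its end anywhere.

\subsection{Estimation when long-term survivors are mortal}

Identification from a short interval often relies on analytic continuation and is then very unstable. We show that in the second case above the inverse problem is Lipschitz stable. Let $X$ have a positive density on $[0,1]$ and fix a finite $T\le\inf_x\tau(x)$. Put
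\[
\|g\|^2=\int_0^1\int_{-\infty}^Tg(t\,|\,x)^2e^t\,dt\,dx,
\]
and write $\|\cdot\|_2$ for the norm of $L^2[0,1]$.

Let $\Theta$ be a set of continuous $K$-class models with continuous error densities $f_j$, with $\sum_jp_j=1$, and normalized by $\int_0^1m_j=0$ and $\int_0^1s_j=1$. We require $\Theta$ to be compact under uniform convergence of $p_j,m_j,s_j,F_j$ and $f_j$. For instance, one may impose H\"older bounds on $p_j,m_j,s_j,f_j$, positive lower bounds on $p_j,s_j$, and a moment bound on $F_j$. On the true model we assume the following.

\begin{enumerate}[label=\textnormal{(B\arabic*)}]
\item\label{B1} It lies in $\Theta$, it satisfies the assumptions of Theorem \ref{thmCure} with $\tau$ replaced by $T$, and $p_1,\dots,p_K$ are linearly independent.
\item\label{B2} The functions $m_j$ and $s_j$ are continuously differentiable. For $i\ne j$, put $\psi_{ij}(x,u)=\gamma_i(x)^{-1}\gamma_j(x)u$. For every $u$, $\partial_x\psi_{ij}(x,u)\ne0$ for almost all $x$. For every $x$, $\partial_x\psi_{ij}(x,u)\ne0$ for some $u$.
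\item\label{B3} There are $T_0<T_1<T$ such that, for every $x$, no non-trivial linear combination of the $3K$ functions $\gamma_j(x)\cdot F_j$, $\gamma_j(x)\cdot f_j$, $\gamma_j(x)\cdot(uf_j)$ is an exponential polynomial on $(T_0,T_1)$.
\end{enumerate}

As an example, take a model in $\Theta$ with two classes, $s_j\equiv1$, normal errors with different variances, non-constant $p_1$, and smooth locations such that $m_1'-m_2'$ has no zeros. It satisfies these conditions for every $T$.

\begin{theorem}[{\sc rate of the minimum distance estimator}]\label{thmRate}
Let \ref{B1}--\ref{B3} hold. Let $\hat Q$ be any estimator of $Q$, and let $(\hat p_j,\hat m_j,\hat s_j,\hat F_j)_{j\le K}$ minimize $\|\hat Q-\tilde Q\|$ over the models in $\Theta$. There is a constant $M$, depending only on $\Theta$, $T$ and the true model, such that after relabelling
\[
\sum_{j=1}^K\Big\{\|\hat p_j-p_j\|_2+\|\hat m_j-m_j\|_2+\|\hat s_j-s_j\|_2\Big\}\le M\|\hat Q-Q\| .
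\]
\end{theorem}

Rates for the estimator of Beran (1981) within the follow-up period, such as those of Du and Akritas (2002), therefore carry over unchanged to the class proportions. The constant $M$ may be large when follow-up is short. We do not derive a limit distribution.

\section{Appendix}\label{secProofs}

Write $\partial$ for differentiation in $t$ or $z$, and $\cA$ for the ring of linear differential operators with complex polynomial coefficients. An element of an $\cA$-module is {\em D-finite} if a non-zero operator annihilates it. We use four standard facts.

\begin{enumerate}[label=\textnormal{(F\arabic*)}]
\item\label{F1} $\cA$ is an Ore domain. It has a skew field of fractions $\KK$, to which the order of an operator extends additively. For an $\cA$-module $\cM$, the kernel of $\cM\to\KK\otimes_\cA\cM$ is the set of D-finite elements. Finitely many D-finite elements have a common non-zero annihilator (McConnell and Robson, 1987, Chapter 2).
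\item\label{F2} The zero set of a real-analytic function is a countable union of connected real-analytic submanifolds (Bierstone and Milman, 1988, Section 2).
\item\label{F3} If $h$ is entire, D-finite and not a polynomial, then $\log\max_{|z|=R}|h(z)|\sim\sigma R^\rho$ as $R\to\infty$, for some $\rho,\sigma\in(0,\infty)$ (Valiron, 1923, Chapter IV).
\item\label{F4} An exponential polynomial is zero if it tends to zero at both ends of $\R$, or if it is $O(e^{ct})$ as $t\to-\infty$ for every $c$. Indeed, the translates of a non-zero one span a space containing some $e^{\lambda t}$. Taking differences, an exponential polynomial with finite limits at both ends is constant.
\end{enumerate}

Let $\HH$ and $\HH^-$ be the open upper and lower half-planes. For $a\in\R$, let $G_a\subset G$ be the group of dilations about $a$, with generator $D_a=(z-a)\partial$. Let $G_\infty$ be the group of translations, with generator $D_\infty=\partial$. The letter $W$ always denotes a non-zero polynomial.

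On $\HH$, a power--log with knot $a\in\R$ means a finite combination of functions $(z-a)^\alpha\log^k(z-a)$. Its boundary values form a power--log on $\R$. On $\HH$, or on either side of $a$, the power--logs with knot $a$ are exactly the solutions of the Euler equations $W(D_a)g=0$. Let $\cE$ be the space of functions on $\HH$ spanned by all power--logs and exponential polynomials. It is a $G$-invariant $\cA$-module of D-finite functions.

\begin{lemma}\label{lemInd}
\textnormal{(i)} A function that is analytic near $a\in\R$ and is annihilated by some $W(D_a)$ is a polynomial near $a$.

\textnormal{(ii)} Let $E$ be an exponential polynomial, and let $g_a$ be finitely many power--logs with distinct knots $a$. If $E+\sum_ag_a=0$ on $\HH$, or almost everywhere on an open interval $J$, then $E$ and each $g_a$ are polynomials there.
\end{lemma}

\begin{proof}
The operator $W(D_a)$ multiplies the $n$th Taylor coefficient at $a$ by $W(n)$, which gives (i). On $\HH$, the relation in (ii) shows that $g_a$ extends analytically to $a$, so (i) applies. On $J$, the same argument handles the knots in $J$. What remains is an identity between analytic functions on $J$, and it continues to $\HH$.
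\end{proof}

The proof of Theorem \ref{thmRel} begins by turning the functional equation into differential equations. For smooth data this is the method of Abel (1823); see Pirio (2005) for a modern account. The following version needs no regularity in $x$. Theorem \ref{thmRel} is trivial for $K=1$, so we take $K\ge2$ until its proof is complete. By {\em thinning} we mean passing to an uncountable subset of $A$.

\begin{lemma}\label{lemD}
In the setting of Theorem \ref{thmRel}, let $J\Subset J(x)$ for all $x\in A$. For all but countably many $x$, each term of \eqref{rel} is D-finite, as a distribution, on some interval $J'\Supset J$.
\end{lemma}

\begin{proof}
Let $\cM$ be the $\cA$-module of germs of distributions along the closure of $J$. Let $L_j(x)$ be the $\KK$-span of $\gamma_j(x)\cdot V_j$ in $\KK\otimes\cM$. By \ref{F1}, it suffices to show that the sum of the $L_j(x)$ is direct for all but countably many $x$.

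Suppose not, and fix a basis of each $V_j$. For each exceptional $x$, select from its image under $\gamma_j(x)$ a $\KK$-basis of $L_j(x)$. The combined family has a minimal dependent subfamily, which involves at least two values of $j$. After thinning, this subfamily is
\[
y_n(x)=\gamma_{j(n)}(x)\cdot g_n,\qquad n=1,\dots,N,
\]
with $g_n$ and $j(n)$ fixed and $j(1)\ne j(2)$. By \ref{F1}, there are non-zero $P_n(x)\in\cA$ with $\sum_nP_n(x)y_n(x)=0$ on an interval $J'\Supset J$, which we take to have rational or infinite end points. Thinning again, we may assume that $J'$, the order $d_n$ of $P_n(x)$, and a bound on the degrees of its coefficients do not depend on $x$.

The points $(\gamma_j(x),P_n(x))_{j,n}$ are distinct, and they form an uncountable subset of a Euclidean space. Hence there are $x_k\ne x_0$ along which they converge to the point for $x_0$. Write $y_n=y_n(x_0)$ and $P_n=P_n(x_0)$, and put
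\[
\beta_k=\gamma_{j(1)}(x_0)\gamma_{j(1)}(x_k)^{-1},\qquad
\eta_{nk}=\beta_k\gamma_{j(n)}(x_k)\gamma_{j(n)}(x_0)^{-1}.
\]
These maps tend to the identity. Moreover $\eta_{1k}$ is the identity, and $\eta_{2k}$ is not, because the ratios are injective. Choose $J\Subset J''\Subset J'$ and apply $\beta_k$ to the relation at $x_k$. For large $k$ we obtain
\[
\sum_nP_{nk}(\eta_{nk}\cdot y_n)=0\quad\text{on }J'',
\]
where $P_{nk}\to P_n$, and $P_{nk}$ has order $d_n$ and obeys the same degree bound.

Write $\eta_{nk}^{-1}t=t+\epsilon_k\ell_{nk}(t)$. Here $\epsilon_k>0$ is chosen so that the largest coefficient of the affine functions $\ell_{1k},\dots,\ell_{Nk}$ has modulus one. Along a subsequence $\ell_{nk}\to\ell_n$, where $\ell_1=0$ and some $\ell_n\ne0$. As distributions on $J''$,
\[
-\frac1{\epsilon_k}\sum_nP_{nk}y_n=\sum_nP_{nk}\frac{\eta_{nk}\cdot y_n-y_n}{\epsilon_k}\longrightarrow\sum_nP_n\ell_n\partial y_n .
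\]
The left-hand side stays in a fixed finite-dimensional, hence closed, space of sums $\sum_nR_ny_n$ in which $R_n$ has order at most $d_n$. So $\sum_n(P_n\ell_n\partial-R_n)y_n=0$ for some such $R_n$.

By minimality, there is $\kappa\in\KK$ with $P_n\ell_n\partial-R_n=\kappa P_n$ for all $n$. The case $n=1$ shows that $\kappa$ is zero or has order at most zero. An index with $\ell_n\ne0$ shows that $\kappa$ has order one. This is a contradiction.
\end{proof}

The next lemma isolates one term among those whose relative motion stays in a one-parameter group.

\begin{lemma}\label{lemElim}
Let $V_1,\dots,V_K$ be finite-dimensional spaces of holomorphic functions on $\HH$. Let $\gamma_i(r)\in G$ and $u_i(r)\in V_i$ be real-analytic in $r$ on an open interval, with $\sum_i\gamma_i(r)\cdot u_i(r)=0$. Assume that the $u_i(r)$ span $V_i$ and that no ratio is constant. Fix $j$, $r_0$, $a\in\R\cup\{\infty\}$ and an $\cA$-module $\cN$ of holomorphic functions on $\HH$, and put $\eta_i=\gamma_j^{-1}\gamma_i$. Suppose that for each $i$ either
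\[
\eta_i(r)\eta_i(r_0)^{-1}\in G_a\ \text{ for all }r,\qquad\text{or}\qquad\eta_i(r_0)\cdot V_i\subset\cN .
\]
Then $W(D_a)V_j\subset\cN$ for some $W$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of indices with the first property; it contains $j$. For $i\in\mathcal I$, let $(g_{il})_l$ be a basis of $\eta_i(r_0)\cdot V_i$. Write $e^{bD_a}$, $b\in\R$, for the action of $G_a$. After applying $\gamma_j(r)^{-1}$, the relation reads
\[
\sum_{i\in\mathcal I}\sum_lc_{il}(r)e^{b_i(r)D_a}g_{il}=-\sum_{i\notin\mathcal I}\eta_i(r)\cdot u_i(r).
\]
The functions $b_i$ and $c_{il}$ are analytic, $b_i(r_0)=0$, and $b_i-b_{i'}$ is non-constant for $i\ne i'$. For each $i$ the $c_{il}$ are linearly independent, since the $u_i(r)$ span $V_i$. By the chain rule, every $r$-derivative of the right-hand side at $r_0$ lies in $\cN$. Hence, for all $n\ge0$,
\begin{equation}\label{sys}
\sum_{i,l}P_{n,il}(D_a)g_{il}\in\cN,\qquad
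P_{n,il}(\zeta)=\frac{d^n}{dr^n}\Big\{c_{il}(r)e^{\zeta b_i(r)}\Big\}\Big|_{r=r_0},
\end{equation}
and the $P_{n,il}$ are polynomials.

Let $\zeta$ tend to infinity along the imaginary axis, and consider the Gram matrix of the functions $c_{il}e^{\zeta b_i}$ on a compact interval. Its diagonal blocks are constant and positive definite. The other blocks tend to zero by the Riemann--Lebesgue lemma, because a non-constant analytic function maps Lebesgue measure to an absolutely continuous measure. So these functions are linearly independent for some $\zeta$, and by analyticity so are their Taylor series at $r_0$. The matrix $(P_{n,il})$ therefore has a non-zero maximal minor $W$. Cramer's rule applied to \eqref{sys} gives $W(D_a)g_{il}\in\cN$. Take $i=j$.
\end{proof}

We can now solve the functional equation in the half-plane.

\begin{lemma}\label{lemH}
Let $V_j$ be a finite-dimensional space of holomorphic functions on $\HH\cup O_j\cup\HH^-$, where $O_j$ is an open real interval. Suppose that $V_j$ is annihilated by an operator in $\cA$ whose leading coefficient has no zero in $O_j$. If \eqref{rel} holds on $\HH$ for all $x\in A$ and the ratios are injective, then $u_1(x),\dots,u_K(x)\in\cE$ for all but countably many $x$.
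\end{lemma}

\begin{proof}
{\em Reduction to an analytic arc.} Suppose that, say, $u_1(x)\notin\cE$ for uncountably many $x$. The solutions $(\gamma,u)\in G^K\times\prod_jV_j$ of \eqref{rel} form the zero set of a real-analytic function, namely the integral of $|\sum_j\gamma_j\cdot u_j|^2$ over a compact segment in $\HH$. By \ref{F2}, the solutions belonging to two of these $x$ lie on one connected analytic manifold of solutions.

No ratio is constant on this manifold, so the differentials of all ratios are non-zero on a dense open subset. That subset meets the non-empty open set where $u_1\notin\cE$. At a common point, choose a tangent vector that none of the differentials annihilates, and an analytic arc $r\mapsto(\gamma(r),u(r))$ in the manifold with this tangent. Replace each $V_j$ by the span of the $u_j(r)$. We are now in the setting of Lemma \ref{lemElim}, and we obtain a contradiction by showing that every $V_j\subset\cE$.

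{\em Real singularities.} Let $S_j$ be the set of real zeros of the leading coefficient of the operator for $V_j$. The members of $V_j$, restricted to $\HH$, extend analytically across $\R\setminus S_j$. Fix $j$ and $a\in S_j$. Each equation $\gamma_i(r)a'=\gamma_j(r)a$ with $a'\in S_i$ holds either identically or only at isolated $r$. Choose $r_0$ outside these isolated values, and let $\cN$ consist of the functions on $\HH$ that extend analytically to $a$.

If one of the equations for $i$ holds identically, then $\eta_i(r)\eta_i(r_0)^{-1}$ fixes $a$. Otherwise $\eta_i(r_0)\cdot V_i\subset\cN$. By Lemma \ref{lemElim}, each $f\in V_j$ satisfies $W(D_a)f=\sum_{n\ge0}c_n(z-a)^n$ near $a$, with a convergent series. Put
\[
f_0=\sum_{n:\,W(n)\ne0}\frac{c_n}{W(n)}(z-a)^n .
\]
Then $W(D_a)^2(f-f_0)=0$ in a half-disc, so $f-f_0$ is a power--log $g_a$.

It follows that $h=f-\sum_{a\in S_j}g_a$ extends from $\HH$ across every real point. It also extends through $O_j$ to $\HH^-$, and the two extensions agree by the identity theorem. Thus every $f\in V_j$ is the sum of a member of $\cE$ and a D-finite entire function $h$.

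{\em Growth at infinity.} For a D-finite entire function $h$, put $\gr(h)=(\rho,\sigma)$ as in \ref{F3}, with $\gr(h)=(0,0)$ for polynomials. Order these pairs lexicographically. The growth of a sum is at most the larger of the two growths. By Cauchy's estimate, operators in $\cA$ do not increase growth. Multiplication by a non-zero polynomial preserves growth, so non-zero functions with distinct growths are linearly independent over $\C(z)$. The derivatives of $h$ span a finite-dimensional space over $\C(z)$, and therefore the minimum
\[
\omega(h)=\min_W\gr\big(W(\partial)h\big)
\]
exists. It equals $(0,0)$ exactly when $h$ is an exponential polynomial. Since the operators $W(\partial)$ commute,
\[
\omega(h_1+h_2)\le\max\{\omega(h_1),\omega(h_2)\},\qquad\omega(W(\partial)h)=\omega(h).
\]
The identity $W(\partial)^2(zh)=\{zW(\partial)+2W'(\partial)\}W(\partial)h$ gives $\omega(zh)\le\omega(h)$. If $\omega(h)=(\rho,\sigma)$ and $\gamma$ has scale $s$, then $\omega(\gamma\cdot h)=(\rho,\sigma s^{-\rho})$. By Lemma \ref{lemInd}(i), the entire members of $\cE$ are exponential polynomials. So we may define $\omega(g+h)=\omega(h)$ for $g\in\cE$, and the properties just listed persist.

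Let $(\rho_i,\sigma_i)$ be the maximum of $\omega$ on $V_i$, and suppose that $\rho=\max_i\rho_i>0$. Consider the analytic functions $\sigma_is_i(r)^{-\rho}$ for those $i$ with $\rho_i=\rho$. Choose $r_0$ at which two of them agree only if they are identical, and let $j$ attain their maximum at $r_0$. Let $\cN$ be the $\cA$-module of functions with $\omega<(\rho,\sigma_j)$.

If $i$ also attains the maximum, then $s_i/s_j$ is constant, so $\eta_i(r)\eta_i(r_0)^{-1}$ is a translation. For all other $i$ we have $\eta_i(r_0)\cdot V_i\subset\cN$. Lemma \ref{lemElim} gives $W(\partial)V_j\subset\cN$, which contradicts $\omega(W(\partial)f)=\omega(f)$. Hence $\rho=0$, and every $V_j\subset\cE$.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmRel}}]
Write $w_j(x)=\gamma_j(x)\cdot u_j(x)$ and suppose that the theorem fails. After thinning, there is a fixed interval $J$, with rational or infinite end points, such that for every $x\in A$ we have $J\Subset J(x)$ and some $w_j(x)$ is not elementary on $J$.

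By Lemma \ref{lemD} and further thinning, we may replace $I_j$ by a fixed subinterval that contains every $\gamma_j(x)^{-1}J$ and on which every $u_j(x)$ is D-finite. Replace $V_j$ by the span of the $u_j(x)$. One non-zero operator then annihilates $V_j$. Let $S_j\subset\C$ be the finite zero set of its leading coefficient. On each component of $I_j\setminus S_j$ the members of $V_j$ are analytic, and they continue along all paths avoiding $S_j$.

An element of $G$ is determined by the image of one non-real point. After discarding finitely many $x$, therefore, no two of the sets $\gamma_j(x)S_j$ share a non-real point. The real points of these sets cut $J$ into finitely many intervals. Continue all the $w_j(x)$ from one such interval into $\HH$, avoiding the singular points. The relation \eqref{rel} persists. At each singular point, all terms but one are regular on every branch, and hence so is the remaining term. By the monodromy theorem each term extends holomorphically to $\HH$, and likewise to $\HH^-$.

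There are finitely many choices of components $O_j$ of $I_j\setminus S_j$, $j=1,\dots,K$. For each choice, apply Lemma \ref{lemH} to those $x$ for which $J\cap\bigcap_j\gamma_j(x)O_j$ is non-empty, and to the spaces spanned by the extensions of the corresponding $u_j(x)|_{O_j}$. After discarding countably many $x$, we find that $u_j(x)$ is the boundary value of a member of $\cE$ on each component that meets $\gamma_j(x)^{-1}J$. We call these members the {\em branches}.

It remains to join the branches. They span a finite-dimensional space, so their knots lie in a finite set $B$ and their non-zero exponents $\lambda$ in a finite set $\Lambda$, both independent of $x$. Enlarge $B$ to contain every $S_j\cap\R$. Discard those $x$ for which, for some $i\ne j$, the sets $\gamma_i(x)B$ and $\gamma_j(x)B$ share two points. Discard also those for which they share one point while $\Lambda/s_i(x)$ meets $\Lambda/s_j(x)$. Each such coincidence determines the ratio, so only finitely many $x$ are lost.

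Fix a remaining $x$ and a cut point $a\in J$. Let $\Delta_{j,a}\in\cE$ be the branch of $w_j(x)$ to the right of $a$ minus the branch to the left. Then $\sum_j\Delta_{j,a}=0$, and $\Delta_{j,a}=0$ unless $a\in\gamma_j(x)B$. Two non-zero terms thus share no knot other than $a$, and no non-zero exponent. By Lemma \ref{lemInd}(ii) and the independence of distinct exponentials, each $\Delta_{j,a}$ is a power--log with knot $a$; note that polynomials are of this form. Almost everywhere on $J$, the function $w_j(x)$ equals the boundary value of its leftmost branch plus $\sum_a\1[t>a]\Delta_{j,a}(t)$. So every $w_j(x)$ is elementary on $J$, a contradiction.
\end{proof}

For the statistical results we need an almost sure form of Theorem \ref{thmRel}.

\begin{lemma}\label{lemAS}
Let $V_j$, $\gamma_j(x)$, $u_j(x)$ and $J(x)$ be as in Theorem \ref{thmRel}, with \eqref{rel} holding for almost every $x$ in a set $A$ of covariate values. Instead of injectivity, assume that every level set in $A$ of every ratio is null. Then, for almost every $x\in A$, each term is elementary on every $J\Subset J(x)$. If the $\gamma_j$ also satisfy \ref{A3}, then for almost every $x\in A$ each term is an exponential polynomial on $J(x)$.
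\end{lemma}

\begin{proof}
We may take $K\ge2$. Let $A_0$ be the set where \eqref{rel} holds but the first conclusion fails. By Zorn's lemma, $A_0$ has a maximal subset on which all ratios are injective. This subset is countable by Theorem \ref{thmRel}. By maximality, $A_0$ is covered by countably many level sets, so it is null.

For each interval with rational end points, the members of $V_j$ that are elementary on it form a finite-dimensional space. Hence one countable set $B$ contains all the knots needed to represent them. Under \ref{A3}, the sets $\gamma_j(x)B$ are disjoint for almost every $x$. Lemma \ref{lemInd}(ii) then shows that each term is an exponential polynomial on every bounded $J\Subset J(x)$, and hence on $J(x)$.
\end{proof}

\begin{proof}[{\sc Proof of Proposition \ref{propVis}}]
Suppose that $F$ is analytic on $\R$ and elementary on some interval. On a subinterval it is the boundary value of some $g\in\cE$. Then $g$ agrees with the analytic extension of $F$ near $\R$, so it extends across every real point. By Lemma \ref{lemInd}(i), $F$ is an exponential polynomial, contrary to \ref{F4}.

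In the second case, suppose that $F=g_a+h$ near $a$, where $g_a$ is a power--log with knot $a$ and $h$ is analytic. To the left of $a$ we have $h=-g_a$, so $h$ is a polynomial by Lemma \ref{lemInd}(i). Thus $F$ is a power--log just to the right of $a$, and by analyticity on all of $(a,\infty)$. Then $v\mapsto F(a+e^v)$ is an exponential polynomial with limits $0$ and $1$, contrary to \ref{F4}.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmId}}]
Consider the $K+\tilde K$ classes of the two models together. The law of each ratio has countably many atoms. Classify $x$ according to which ratios take the value of an atom, and which atom it is. This gives countably many measurable cells, and we discard the null ones. On a cell, each ratio is either constant or has null level sets.

Fix a cell and group together the classes that are parallel on it. By \ref{A1}, each group contains at most one true class. Renormalize the second model so that all classes in a group have the same map $\gamma$. The identity $Q-\tilde Q=0$ is now a relation as in Lemma \ref{lemAS}, with one term for each group and $J(x)=(-\infty,\tau(x))$. If a true class were alone in its group, it would be invisible at almost every point of the cell, contrary to \ref{A2}. This proves the first assertion.

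Let $\tilde K=K$. Each group then consists of one class from each model, so after relabelling $\tilde\gamma_j=\gamma_j$. Put $c_j(x)=\tilde p_j(x)/p_j(x)$. For almost every $x$ in the cell, $F_j-c_j(x)\tilde F_j$ is elementary on every $J\Subset(-\infty,e_j(x))$. Take two such points with $e_j(x)\le e_j(x')$. If $c_j(x)\ne c_j(x')$, then eliminating $\tilde F_j$ shows that class $j$ is invisible at $x$. Hence $c_j$ is almost everywhere constant, which is (a). Under the conditions of (b) we have $\sum_j(c_j-1)p_j=0$ on the cell, so every $c_j=1$.

For (c), Lemma \ref{lemAS} shows that $F_j-c_j\tilde F_j$ agrees on $(-\infty,e_j(x))$ with an exponential polynomial $E_j$. These half-lines are nested, so $E_j$ does not depend on $x$. For almost every $x$ in the cell we have $\sum_jp_j(x)\,\gamma_j(x)\cdot E_j=0$ on $\R$, and $E_j(-\infty)=0$. We must show that $E_j=0$.

Under \ref{A4}(iii), $E_j$ has finite limits at both ends and \ref{F4} applies. Under \ref{A4}(ii), the bound $|q_j-\tilde q_j|\le Q$ shows that $E_j$ decays faster than every exponential at $-\infty$, and \ref{F4} applies again.

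Under \ref{A4}(i), suppose that $E_1$, say, has a non-zero exponent $\lambda_1$. Consider the pairs $(j,\lambda_j)$ such that $\lambda_j$ is an exponent of $E_j$ and $\lambda_j/s_j(x)=\lambda_1/s_1(x)$. On some set of positive probability this finite collection does not depend on $x$, and there the corresponding ratios $s_j/s_1$ are constant. Take the coefficient of the highest power $t^n$ that multiplies $e^{\lambda_1t/s_1(x)}$ in any term of the relation, and multiply it by $s_1(x)^ne^{\lambda_1t/s_1(x)}$. The result is a linear dependence that \ref{A4}(i) excludes. So every $E_j$ is a polynomial, and it is zero because it vanishes at $-\infty$.
\end{proof}

\begin{proof}[{\sc Proof of Proposition \ref{propSharp}}]
Let $F^*$ be an elementary function on $\R$ that agrees with $F$ almost everywhere on $(-\infty,e)$. Let its knots be among $a_1,\dots,a_r$, with $r\ge2$. We index classes by the combinatorial lines of Hales and Jewett (1963), that is, by the words $w\in\{a_1,\dots,a_r,*\}^N$ with at least one star. For $x\in[1,2]$ define
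\[
\gamma_w(x)u=\sum_{k:\,w_k\ne*}x^kw_k+u\sum_{k:\,w_k=*}x^k .
\]
If two words have different sets of stars, their relative scale is a non-constant rational function of $x$. If two distinct words have the same stars, this is true of their relative location. So all ratios have finite level sets.

The knots of the functions $\gamma_w(x)\cdot F^*$ are among the $r^N$ points $\sum_kx^kv_k$ with $v\in\{a_1,\dots,a_r\}^N$, and at most $2^N$ scales occur. These functions are therefore combinations of a common list of at most $M(r^N+2^N)$ functions, where $M$ depends only on $F^*$, and the complex coefficients are continuous in $x$. There are $(r+1)^N-r^N$ words, which exceeds $2M(r^N+2^N)$ for large $N$. So the coefficient matrix has a non-zero real null vector $(c_w(x))_w$. On a subinterval where the real rank is constant, we can choose this vector continuously, with $\sum_w|c_w|=1$. On a smaller subinterval each $c_w$ is positive, negative or zero throughout. Let $X$ be uniform there.

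Put $\tau(x)=\min\{\gamma_w(x)e:c_w\ne0\}$. Then $\sum_wc_w(x)\,\gamma_w(x)\cdot F=0$ on $(-\infty,\tau(x))$. The term attaining the minimum is not identically zero there, so both signs occur. The words with $c_w>0$ and those with $c_w<0$, with proportions $|c_w|$, define the two models.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmCure}}]
Take an equivalent continuous model with $K$ classes. For a permutation $\sigma$, let $\mathcal X_\sigma$ be the set of $x$ such that $q_j(\cdot\,|\,x)=\tilde q_{\sigma(j)}(\cdot\,|\,x)$ on $(-\infty,\tau(x))$ for all $j$. These sets are closed, by continuity of the models and lower semicontinuity of $\tau$. They are disjoint because the $q_j(\cdot\,|\,x)$ are distinct. Their union has probability one by Theorem \ref{thmId}(c), so it is $\mathcal X$. Since $\mathcal X$ is connected, one of them equals $\mathcal X$, and we relabel accordingly.

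Suppose that $\gamma_j^{-1}\tilde\gamma_j$ takes uncountably many values. Choose one $x$ for each value, and apply Theorem \ref{thmRel} to the relation $q_j-\tilde q_j=0$. This contradicts visibility. So the continuous map $\gamma_j^{-1}\tilde\gamma_j$ has countable range and is constant, and we renormalize it to the identity. Now $p_j(x)F_j=\tilde p_j(x)\tilde F_j$ on $(-\infty,e_j(x))$, where $F_j$ is not identically zero. Comparing two values of $x$ on the shorter of their two half-lines shows that $c_j=\tilde p_j/p_j$ is constant.

The restrictions on $c_j$ are necessary because $\tilde F_j$ is a distribution function and $\sum_j\tilde p_j\le1$. Conversely, under these restrictions $F_j/c_j$ extends from $(-\infty,e_j^*)$ to a continuous distribution function, and this gives an equivalent model.
\end{proof}

To prove Theorem \ref{thmRate} we linearize the model. For functions $h_1,\dots,h_K$ of $u$ and $d=(d_{j1},d_{j2},d_{j3})_{j\le K}\in L^2([0,1];\R^{3K})$, put
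\[
L(h,d)(\cdot\,|\,x)=\sum_jp_j(x)\,\gamma_j(x)\cdot\Big[h_j+d_{j1}(x)F_j-\{d_{j2}(x)+d_{j3}(x)u\}f_j\Big].
\]
The compactness argument below is of the kind used for additive models by Breiman and Friedman (1985). It can fail at a corner of the observation window, so we apply it on suitably shaped subregions.

\begin{lemma}\label{lemLin}
Under \ref{B1}--\ref{B3} there is a constant $M$ such that, for all bounded measurable $h_j$ and all $d$,
\[
\inf_{c\in\R^{3K}}\|d-c\|_2\le M\|L(h,d)\|_{L^2([0,1]\times[T_0-1,T])} .
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound with the norm on the left taken over a small interval $U$ that is a neighbourhood in $[0,1]$ of a given point $x_0$. Finitely many such intervals cover $[0,1]$, and their optimal constants $c$ can be compared on the overlaps.

{\em The region.} Put $\phi_j(x,t)=\gamma_j(x)^{-1}t$. The level curves of $\phi_j$ have slope $\ell_j=m_j'+s_j'\phi_j$, which is affine in $t$. At $t=\gamma_j(x)u$ we have $\partial_x\psi_{ij}=(\ell_j-\ell_i)/s_i$. By \ref{B2} we can choose $t^+\in(T_1,T)$ such that the $K$ numbers $\ell_j(x_0,t^+)$ are distinct. Let $T^+$ be a concave, piecewise linear function on $U$ with $T^+(x_0)=t^+$, whose $K+1$ slopes strictly interlace these numbers.

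The derivative of $\phi_j(x,T^+(x))$ is $\{(T^+)'-\ell_j\}/s_j$. If $U$ is small, this function therefore has a unique maximum, at a break point of $T^+$, and different classes use different break points. Construct a convex function $T^-$ in the same way, through a point $t^-\in(T_0-1,T_0)$. Let $\Omega$ be the interior of $\{(x,t):x\in U,\ T^-(x)<t<T^+(x)\}$. For small $U$ we have $T_0-1<T^-<T_0$ and $T_1<T^+<T$, and also
\begin{equation}\label{cover}
\gamma_j(x_0)^{-1}(T_0,T_1)\subset\gamma_j(x)^{-1}\big(T^-(x),T^+(x)\big),\qquad x\in U.
\end{equation}
On the closure of $\Omega$, each $\phi_j$ has exactly one maximizer and one minimizer, and these $2K$ points are distinct.

Let $H_j$ be the Hilbert space of functions on $I_j=\phi_j(\Omega)$ with norm $\|h\|_j^2=\int_\Omega h(\phi_j)^2$. This is a weighted $L^2$ space. The weight is bounded, positive and lower semicontinuous, so it is bounded away from zero on compact subsets of $I_j$. We regard $L$ as a bounded operator from $H_1\times\dots\times H_K\times L^2(U;\R^{3K})$ to $L^2(\Omega)$.

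{\em Closed range.} Expand $\|L(h,d)\|^2_{L^2(\Omega)}$. The part quadratic in $h_j$ is equivalent to $\|h_j\|_j^2$. The part quadratic in $d$ is equivalent to $\int_U|d|^2$, by \ref{B3} and continuity of the Gram matrix in $x$. We show that each cross term is a compact bilinear form.

Let $N_i(\epsilon)$ be the part of $\Omega$ where $\phi_i$ is within $\epsilon$ of an end point of $I_i$. As $\epsilon\to0$ it shrinks to two points, near which every other $\phi_j$ stays in a compact subset of $I_j$. Hence, uniformly in $h_j$ and $d$,
\[
\int_{N_i(\epsilon)}h_j(\phi_j)^2\le o(1)\|h_j\|_j^2\quad(j\ne i),\qquad
\int_{N_i(\epsilon)}|d|^2\le o(1)\int_U|d|^2 .
\]
By the Cauchy--Schwarz inequality, removing $N_i(\epsilon)$ from a cross term involving $h_i$ changes it by a form of small norm. We may thus assume that each $\phi$ in the term is confined to a compact set. A cross term between $h_i$ and $d$ then has a bounded kernel in $(x,u)$ and is Hilbert--Schmidt. A cross term between $h_i$ and $h_j$ takes the form
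\[
\iint k(x,u)\,h_i\big(\psi_{ij}(x,u)\big)h_j(u)\,dx\,du,
\]
with $k$ bounded and $u$ in a compact set.

The measure of $\{x:|\partial_x\psi_{ij}(x,u)|\le\epsilon'\}$ tends to zero with $\epsilon'$, uniformly in such $u$. This follows from \ref{B2} by a subsequence argument, since $\partial_x\psi_{ij}$ is Lipschitz in $u$. So this part of the integral is again a form of small norm. On the rest, substitute $v=\psi_{ij}(x,u)$ for $x$. Two solutions $x$ of this equation are separated by a zero of $\partial_x\psi_{ij}$. By uniform continuity, the number of solutions with $|\partial_x\psi_{ij}|>\epsilon'$ is therefore bounded. The resulting kernel in $(u,v)$ is bounded, hence Hilbert--Schmidt.

Thus $L^*L$ is an invertible operator plus a compact one. Consequently, the distance from $(h,d)$ to the kernel of $L$ is at most a constant times $\|L(h,d)\|_{L^2(\Omega)}$.

{\em The kernel.} Let $L(h,d)=0$ on $\Omega$. Apply Lemma \ref{lemAS} with $V_j$ spanned by $h_j,F_j,f_j$ and $uf_j$. By \eqref{cover}, for almost every $x\in U$ the function
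\[
h_j+d_{j1}(x)F_j-\{d_{j2}(x)+d_{j3}(x)u\}f_j
\]
is an exponential polynomial on $\gamma_j(x_0)^{-1}(T_0,T_1)$. Subtracting the functions for two values of $x$ and using \ref{B3} at $x_0$ shows that $d$ is almost everywhere constant on $U$. This proves the local bound.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmRate}}]
For a model in $\Theta$, put $h_j=\tilde F_j-F_j$ and
\[
(d_{j1},d_{j2},d_{j3})=\Big(\frac{\tilde p_j-p_j}{p_j},\ \frac{\tilde m_j-m_j}{s_j},\ \frac{\tilde s_j-s_j}{s_j}\Big).
\]
The minimum distance estimator satisfies $\|\tilde Q-Q\|\le2\|\hat Q-Q\|$. So it suffices to show that, throughout $\Theta$, the minimum of $\|d\|_2$ over labellings is at most a constant times $\|\tilde Q-Q\|$.

If not, there are models $Q_n$ in $\Theta$ with $\|Q_n-Q\|<\|d_n\|_2/n$ under every labelling. A subsequence converges in $\Theta$, and its limit has the same $Q$ as the true model for $t\le T$. By Theorem \ref{thmCure}, \ref{B1} and the normalization, we can relabel so that the limit has the true $p_j,m_j,s_j$, and the true $F_j$ and $f_j$ up to $\sup_x\gamma_j(x)^{-1}T$.

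The gradient of $(p,m,s)\mapsto pF_{nj}((t-m)/s)$ involves only $F_{nj}$ and $f_{nj}$, which converge uniformly to continuous limits. The mean value theorem therefore gives
\[
\big|Q_n-Q-L(h_n,d_n)\big|(t\,|\,x)\le o(1)\,|d_n(x)|,
\]
uniformly on $[0,1]\times[T_0-1,T]$. By Lemma \ref{lemLin}, $\inf_c\|d_n-c\|_2=o(\|d_n\|_2)$.

On the other hand, $d_n$ lies in the closed subspace defined by
\[
\sum_jp_jd_{j1}=0,\qquad\int_0^1s_jd_{j2}=\int_0^1s_jd_{j3}=0\quad(j=1,\dots,K).
\]
Since the $p_j$ are linearly independent, this subspace contains no non-zero constant. The constants form a finite-dimensional space, so on this subspace $\|d\|_2$ is bounded by a multiple of $\inf_c\|d-c\|_2$. As $d_n\ne0$, this is a contradiction.
\end{proof}

\end{document}
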